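# A SHORT PROOF OF THE FORMULA FOR THE OPTIMAL APPROXIMATE SYMMETRIC SOLUTION OF $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For arbitrary real matrices $A$, $B$, $C$ of compatible sizes, Liao and Lei gave a block formula for the least-squares symmetric solution of $AXB=C$ nearest to a given symmetric matrix in the Frobenius norm. We give a short proof of this formula, with two of its printed terms corrected. The proof rests on one observation: the nearest solution and the given matrix define the same bilinear form on the null space of $A$, and also on that of $B^T$. No description of the general solution and no differentiation are needed.

*Mathematics subject classification:* 15A24, 65F20.

*Key words:* Matrix nearness problem, Least-squares symmetric solution, Null space, Canonical correlation decomposition.

## 1. Introduction

We write $R^{m\times n}$ for the space of real $m\times n$ matrices, $SR^{n\times n}$ for the space of real symmetric matrices of order $n$, and $\|\cdot\|$ for the Frobenius norm. Our subject is the following problem.

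**Problem 1.1.** *For $A\in R^{m\times n}$, $B\in R^{n\times p}$ and $C\in R^{m\times p}$, let $S_E$ be the set of minimizers of $\|AXB-C\|$ over $X\in SR^{n\times n}$. For $X^*\in SR^{n\times n}$, determine the matrix $\widehat X\in S_E$ nearest to $X^*$.*

Symmetric solutions of the consistent equation $AXB=C$ were studied by Chu [2] and Dai [3]. Higham [7] treated the least-squares problem for $B=I$. Wang and Chang [13] described $S_E$ in general by the generalized singular value decomposition (GSVD); see also Li and Lim [8, Section 3]. The GSVD changes the unknown by a non-orthogonal congruence, so it does not directly locate $\widehat X$. Liao and Lei [9, Theorem 3.3] obtained an explicit formula for $\widehat X$ by combining it with the canonical correlation decomposition (CCD), and Deng and Boley [4] used the same combination of tools. Özdemir and Sarduvan [10] gave a brief solution of Problem 1.1 by vectorization. Their answer contains the unevaluated Moore–Penrose inverse of a $2mp\times n^2$ matrix, and they do not derive the block formula.

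The proof in [9] quotes two general solutions, that of the least-squares problem from [13] and that of the consistent equation from Yuan [14]. It then expands $\|X-X^*\|^2$ in the free parameters and solves two auxiliary minimization problems by differentiation.

We prove the formula without these steps. Since $\widehat X$ is known to exist, necessary conditions are enough to identify it. They come from the perturbations $uv^T+vu^T$ that leave $AXB$ unchanged. All but two of the independent blocks of $\widehat X$ can then be read off, and the last two follow by substitution. There is no assumption of rank or consistency. The only results we quote are the existence of the GSVD and of the CCD, which are needed to state the formula. Two terms of the formula printed in [9] must be corrected: one lacks a transpose and the other lacks two squares (Remark 3.1 and Example 1).

Section 2 recalls the decompositions and proves the null space lemma. Section 3 proves the formula (Theorem 3.2) and notes that the same lemma gives a second formula, free of the CCD. Section 4 contains the resulting algorithm and an example.

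## 2. Notations and Lemmas

The inner product of matrices is $\langle F,G\rangle=tr(G^TF)$, the entrywise product is $F*G$, and $F^+$ is the Moore–Penrose inverse. Blocks may be empty. We keep the symbols of [9] for ease of comparison.

The GSVD [11] provides orthogonal matrices $U,V$ and a nonsingular matrix $M$ such that

$$
A=U\begin{pmatrix}I&0&0&0\\0&S_A&0&0\\0&0&0&0\end{pmatrix}M,\qquad
B^T=V\begin{pmatrix}0&0&0&0\\0&S_B&0&0\\0&0&I&0\end{pmatrix}M, \tag{2.1}
$$

where $S_A=diag(\alpha_1,\dots,\alpha_s)>0$ and $S_B=diag(\beta_1,\dots,\beta_s)>0$. The block columns have widths $r,\ s,\ k-r-s,\ n-k$, with $k=rank(A^T,B)$, $r=k-rank(B)$ and $s=rank(A)+rank(B)-k$.

The CCD [6] provides an orthogonal matrix $Q=(Q_1,\dots,Q_6)$ and nonsingular matrices $E_A,E_B$ such that

$$
A^TE_A=(Q_1,\ Q_2C_A+Q_5D_A,\ Q_6,\ 0),\qquad BE_B=(Q_1,\ Q_2,\ Q_3,\ 0), \tag{2.2}
$$

where

$$
C_A=diag(\mu_1,\dots,\mu_{s'})>0,\qquad D_A=diag(\lambda_1,\dots,\lambda_{s'})>0,\qquad C_A^2+D_A^2=I.
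$$

This is [9, (2.3)] multiplied out. The widths of $Q_1,\dots,Q_6$ are $r',\ s',\ h-r'-s',\ n-h-s'-t',\ s',\ t'$, with $h=rank(B)$, $r'=s$, $s'=rank(AB)-r'$ and $t'=rank(A)-r'-s'$.

Put $L=Q_2D_A-Q_5C_A$. The columns of $Q_3,Q_4,L$ are orthogonal to those of $A^TE_A$, and the columns of $Q_4,Q_5,Q_6$ are orthogonal to those of $BE_B$. Hence

$$
A\,(Q_3,\ Q_4,\ L)=0,\qquad B^T(Q_4,\ Q_5,\ Q_6)=0. \tag{2.3}
$$

Let $C_0$ be the unique point of the subspace $\{AXB\mid X\in SR^{n\times n}\}$ nearest to $C$. Then

$$
S_E=\{X\in SR^{n\times n}\mid AXB=C_0\}. \tag{2.4}
$$

This is a nonempty affine subspace. Therefore $\widehat X$ exists and is unique, and $\widehat X-X^*$ is orthogonal to every symmetric $H$ with $AHB=0$.

**Lemma 2.1.** *For $u,v\in R^n$, the equality $u^T\widehat Xv=u^TX^*v$ holds in each of the following cases:*

$$
\text{(a) } Au=Av=0;\qquad \text{(b) } B^Tu=B^Tv=0;\qquad \text{(c) } Au=0 \text{ and } B^Tu=0.
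$$

*Proof.* Let $H=uv^T+vu^T$. In each case $AHB=(Au)(B^Tv)^T+(Av)(B^Tu)^T=0$. Thus $0=\langle\widehat X-X^*,H\rangle=2u^T(\widehat X-X^*)v$. □

When $A=I$ and $B$ is a single column, case (b) is a familiar property of the Powell symmetric Broyden update in quasi-Newton methods; see [5].

## 3. The Solution of Problem 1.1

We first compute $C_0$. This calculation is known [13, 8], and its pairing of entries also occurs in [7]. We include it to make the proof complete.

**Theorem 3.1.** *Partition $U^TCV=(C_{ij})_{3\times3}$ according to the block rows of the two middle factors in* (2.1). *Then*

$$
C_0=U\begin{pmatrix}0&C_{12}&C_{13}\\0&S_A\bar X_{22}S_B&C_{23}\\0&0&0\end{pmatrix}V^T, \tag{3.1}
$$

*where*

$$
\bar X_{22}=\Phi*(S_AC_{22}S_B+S_BC_{22}^TS_A),\qquad \Phi=\Big(\frac1{\alpha_i^2\beta_j^2+\alpha_j^2\beta_i^2}\Big)_{s\times s}.
$$

*Proof.* As $X$ ranges over $SR^{n\times n}$, so does $MXM^T=(Z_{ij})_{4\times4}$. By (2.1),

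$$
U^TAXBV=\begin{pmatrix}0&Z_{12}S_B&Z_{13}\\0&S_AZ_{22}S_B&S_AZ_{23}\\0&0&0\end{pmatrix}.
$$

We must bring this matrix as near as possible to $U^TCV$. The blocks $Z_{12},Z_{13},Z_{23}$ are unrestricted, so $C_{12},C_{13},C_{23}$ are matched exactly. Write $Z_{22}=(z_{ij})$ and $C_{22}=(c_{ij})$. The entries $(i,j)$ and $(j,i)$ of the middle block form the vector $z_{ij}(\alpha_i\beta_j,\ \alpha_j\beta_i)$, which is nearest to $(c_{ij},c_{ji})$ when

$$
z_{ij}=\frac{\alpha_i\beta_jc_{ij}+\alpha_j\beta_ic_{ji}}{\alpha_i^2\beta_j^2+\alpha_j^2\beta_i^2}.
$$

This also covers $i=j$, and it says that $Z_{22}=\bar X_{22}$. □

For the main theorem, partition $E_A^TC_0E_B$ according to the block columns in (2.2), and write

$$
E_A^TC_0E_B=(E_{ij})_{4\times4},\qquad X^*_{ij}=Q_i^TX^*Q_j\quad(i,j=1,\dots,6). \tag{3.2}
$$

**Theorem 3.2** ([9, Theorem 3.3], corrected). *For all $A$, $B$, $C$ and $X^*$ as in Problem* 1.1, *the solution is unique and equals*

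$$
\widehat X=Q\begin{pmatrix}
E_{11}&E_{12}&E_{13}&X^*_{14}&\widehat Y_{15}&E_{31}^T\\
E_{12}^T&\widehat Y_{22}&\widehat Y_{23}&X^*_{24}&\widehat Y_{25}&E_{32}^T\\
E_{13}^T&\widehat Y_{23}^T&X^*_{33}&X^*_{34}&\widehat Y_{35}&E_{33}^T\\
X^*_{41}&X^*_{42}&X^*_{43}&X^*_{44}&X^*_{45}&X^*_{46}\\
\widehat Y_{15}^T&\widehat Y_{25}^T&\widehat Y_{35}^T&X^*_{54}&X^*_{55}&X^*_{56}\\
E_{31}&E_{32}&E_{33}&X^*_{64}&X^*_{65}&X^*_{66}
\end{pmatrix}Q^T, \tag{3.3}
$$

*where*

$$
\widehat Y_{15}=(E_{21}^T-E_{12}C_A)D_A^{-1},\quad
\widehat Y_{25}=(E_{22}^T-\widehat Y_{22}C_A)D_A^{-1},\quad
\widehat Y_{23}=C_A^{-1}(E_{23}-D_A\widehat Y_{35}^T), \tag{3.4}
$$

$$
\widehat Y_{35}=X^*_{35}C_A^2+E_{23}^TD_A-X^{*T}_{23}C_AD_A, \tag{3.5}
$$

$$
\widehat Y_{22}=K*\big[D_A^2X^*_{22}D_A^2+D_A^2E_{22}^TC_A+C_AE_{22}D_A^2-D_A^2X^*_{25}D_AC_A-D_AC_AX^{*T}_{25}D_A^2\big], \tag{3.6}
$$

*and $K\in R^{s'\times s'}$ has entries $k_{ij}=1/(\lambda_j^2+\lambda_i^2\mu_j^2)$.*

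*Proof.* Existence and uniqueness were noted after (2.4). Put $Y_{ij}=Q_i^T\widehat XQ_j$, so that $Y_{ji}=Y_{ij}^T$. By (2.2), the equation $A\widehat XB=C_0$ gives

$$
Y_{1j}=E_{1j},\qquad C_AY_{2j}+D_AY_{5j}=E_{2j},\qquad Y_{6j}=E_{3j}\qquad(j=1,2,3). \tag{3.7}
$$

The outer equations give the blocks $E_{ij}$ in (3.3), and the middle one gives the three relations (3.4). By (2.3), cases (a), (b) and (c) of Lemma 2.1 give $Y_{ij}=X^*_{ij}$ for $i=j=3$, for $i,j\in\{5,6\}$, and for $i=4$, respectively. Only $Y_{35}$ and $Y_{22}$ remain.

By case (a), $Q_3^T\widehat XL=Q_3^TX^*L$, that is, $Y_{32}D_A-Y_{35}C_A=X^*_{32}D_A-X^*_{35}C_A$. Together with (3.7), this yields

$$
\begin{aligned}
Y_{35}&=(Y_{32}C_A+Y_{35}D_A)D_A-(Y_{32}D_A-Y_{35}C_A)C_A\\
&=E_{23}^TD_A-(X^*_{32}D_A-X^*_{35}C_A)C_A,
\end{aligned}
$$

which is (3.5).

By case (a) again, $L^T\widehat XL=L^TX^*L$. Since $Y_{55}=X^*_{55}$, this reads

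$$
D_AY_{22}D_A-D_AY_{25}C_A-C_AY_{52}D_A=D_AX^*_{22}D_A-D_AX^*_{25}C_A-C_AX^*_{52}D_A.
$$

Multiply by $D_A$ on the left and on the right, and substitute $D_AY_{52}=E_{22}-C_AY_{22}$ and its transpose. We find that

$$
D_A^2Y_{22}D_A^2+C_A^2Y_{22}D_A^2+D_A^2Y_{22}C_A^2=Y_{22}D_A^2+D_A^2Y_{22}C_A^2
$$

equals the bracket in (3.6). The $(i,j)$ entry of this matrix is $\lambda_j^2+\lambda_i^2\mu_j^2$ times that of $Y_{22}$, and (3.6) follows. □

**Remark 3.1.** Theorem 3.2 differs from [9, (3.9)–(3.10)] in exactly two terms. The last term of (3.5) is printed there with $X^*_{23}$ in place of $X^{*T}_{23}$, so that the sizes do not match in general. The first term in the bracket of (3.6) is printed as $D_AX^*_{22}D_A$, and Example 1 shows that the formula is false in that form.

The proof of the main theorem is now complete. For readers who want $\widehat X$ but not its blocks, Lemma 2.1 also removes the need for the CCD. We use the matrix $P_A+P_B-I$, which is standard in the theory of two orthogonal projectors; see [1].

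**Proposition 3.1.** *In Problem* 1.1, *let $P_A=A^+A$, $P_B=BB^+$ and $G=A^+(C_0-AX^*B)B^+$. Write $N=P_A+P_B-I=W\,diag(\nu_1,\dots,\nu_n)W^T$ with $W$ orthogonal. Then*

$$
\widehat X=X^*+W\big[\Omega*\big(W^T(G+G^T)W\big)\big]W^T, \tag{3.8}
$$

*where the $(i,j)$ entry of $\Omega$ is $1/(1+\nu_i\nu_j)$ if $\nu_i\nu_j\ne-1$, and $0$ otherwise.*

*Proof.* Let $\Delta=\widehat X-X^*$, so that $P_A\Delta P_B=G$. Expanding both sides shows that

$$
\Delta+N\Delta N=P_A\Delta P_B+P_B\Delta P_A+(I-P_A)\Delta(I-P_A)+(I-P_B)\Delta(I-P_B).
$$

The last two terms vanish by Lemma 2.1(a) and (b). Hence the columns $w_i$ of $W$ satisfy

$$
(1+\nu_i\nu_j)\,w_i^T\Delta w_j=w_i^T(G+G^T)w_j.
$$

Now $\nu_i=\|P_Aw_i\|^2+\|P_Bw_i\|^2-1\in[-1,1]$. If $\nu_i\nu_j=-1$, then one of these two eigenvalues is $-1$, and its eigenvector is annihilated by both $A$ and $B^T$. In that case $w_i^T\Delta w_j=0$ by Lemma 2.1(c). □

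## 4. A Numerical Algorithm for Solving Problem 1.1

Theorem 3.1 and Proposition 3.1 give the following direct method. We do not study its behaviour under rounding errors. For an iterative method for least-squares symmetric solutions, see [12].

**Algorithm**

1. Obtain $C_0$ from (2.1) and (3.1).
2. Form $G=A^+(C_0-AX^*B)B^+$ and $N=A^+A+BB^+-I$.
3. Diagonalize $N$ by an orthogonal matrix $W$.
4. Return the matrix (3.8).

**Example 1.** For a real number $c$, take

$$
A=\begin{pmatrix}\tfrac35&\tfrac45\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=(c),\qquad X^*=I_2.
$$

Then $C_0=(c)$. In (2.2) we may take $Q=(Q_2,Q_5)=I_2$, $E_A=E_B=1$, $C_A=3/5$ and $D_A=4/5$, the other blocks being empty. Theorem 3.2 gives $\widehat Y_{22}=(16+30c)/34$ and

$$
\widehat X=I_2+\frac{5c-3}{17}\,J,\qquad J=\begin{pmatrix}3&2\\2&0\end{pmatrix}.
$$

The algorithm returns the same matrix, because

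$$
N=\frac1{25}\begin{pmatrix}9&12\\12&-9\end{pmatrix},\qquad \nu_{1,2}=\pm\frac35,\qquad J+NJN=\frac{34}{25}J,\qquad G+G^T=\frac{2(5c-3)}{25}J.
$$

For $c=3/5$ we have $AX^*B=C$, so the solution must be $X^*$ itself, as found above. The term $D_AX^*_{22}D_A$ printed in [9] would instead give $\widehat Y_{22}=43/34\neq1$. The correction in (3.6) is therefore necessary.
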